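# Certifying the number of good truth assignments of $k$-SAT formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a polynomial-time algorithm can *prove* its estimate of the number of good truth assignments of a random $k$-SAT formula, measured by the log-partition function per variable at a finite inverse temperature $\beta$. For large $k$, we show that the Bethe formula is asymptotically exact for *every* regular formula with large girth and a sufficient spectral gap, up to clause density $c\,2^k/(k\log k)$. These hypotheses can be checked efficiently. In this range we therefore obtain certificates of any fixed accuracy for random regular formulae. For uniformly random formulae we obtain accuracy $2^{-k/4}$ when $\beta\le 2^{k/25}$.

For fixed $\beta>0$ the range is optimal up to a factor $O(\log k)$, assuming that random constraints supporting a pairwise uniform distribution are hard to refute in the respective model. Some global hypothesis is necessary: large girth alone fails from a density of order $2^k/k^{3/2}$.

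## 1 Introduction

**Setup and Problem Statement.** Let $F$ be a $k$-SAT formula with $N$ variables and $M=\alpha N$ clauses, each on $k$ distinct variables. For $\sigma\in\{\pm1\}^N$, let $E(\sigma)$ count the violated clauses, and put
$$Z(\beta,F)=\sum_\sigma e^{-\beta E(\sigma)}.\tag{1}$$
This sum governs $\Xi(\zeta N,F)$, the number of assignments violating at most $\zeta N$ clauses.

Montanari and Shah [1] showed that belief propagation (BP) approximates $N^{-1}\log Z$ on random formulae up to density $(2+o(1))\log k/k$. Their correlation decay holds for every boundary condition, so the error can be verified on the instance at hand. They expected their result to extend to a class of non-random formulae.

We ask how far such verifiable counting can go. Once the limit of $N^{-1}\log Z$ is known, an algorithm that prints it is right with high probability (whp). That algorithm proves nothing about its input. We want bounds that hold for every formula and nearly coincide on random ones.

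**Related Previous Work.** Chatterjee et al. [2] extended [1] to satisfying assignments in the uniqueness regime. Methods based on the local lemma, following Moitra [3], reach density $2^k/\mathrm{poly}(k)$ [4, 5]. The explicit bound in [5] is $2^k/k^{16}$, and the local lemma itself stops at order $2^k/k^2$. For large $k$, sampling is now possible up to density $(1+o(1))2^k\log k/k$ [6], and counting up to condensation, near $2^k\log 2$ [7]. These are guarantees for most formulae rather than certificates. The free entropy of random regular $k$-SAT was studied in [8].

Hsieh, Mohanty and Xu [9] studied certified upper bounds on solution counts, mainly for unsatisfiable formulae whose density grows with $N$. They also reduced refutation to certified counting, as we do in Theorem 3. For Bethe formulae on general locally tree-like graphs, see [10].

**Overview of Results.** For fixed $\beta>0$, and subject to a refutation hypothesis, we locate the threshold for certified counting at $2^k/k$, up to a factor $O(\log k)$. This is exponentially above the uniqueness threshold and below the range reached by sampling.

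Worst-case boundary conditions are useless at these densities. The proof replaces them in three steps.

1. We prove a coarse upper bound on $Z$ that remains valid when some variables are pinned.
2. We choose the most profitable pinning, at a small price per pin. By maximality, no local pattern is then much likelier than under the uniform measure.
3. This bound excludes frozen structures in the local limit, and the spectral gap makes BP a contraction. For regular formulae the pins then have density zero, and the limit is exactly the Bethe state.

We borrow integration over $\beta$ from [1], a telescoping recursion from Weitz [11], and the splitting of the variables into two groups from [3]. The entropy argument in step 1 is in the spirit of Kozma and Samotij [12].

**Organization.** Section 2 states the results. Section 3 contains the algorithm and the lemmas. Section 4 and Appendix A prove the theorems, and Section 5 lists what remains open.

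## 2 Preliminaries and Main Results

For a literal $\ell$, let $\bar\ell$ be its negation and $d_\ell$ its number of occurrences. Write $\sigma_\ell=1$ if $\ell$ is true and $\sigma_\ell=-1$ otherwise. The average degree is $d=k\alpha/2$, and $F$ is *regular* if $d_\ell=d$ for all $\ell$. Girth refers to the factor graph.

Let $A$ be the $2N\times2N$ matrix with zero diagonal in which $A_{\ell\ell'}$ counts the clauses containing both literals. Let $J$ be the all-ones matrix.

**Definition 1.** $F$ is an *expander* if
$$\Big\|A-\tfrac{(k-1)d}{2N}J\Big\|_{\rm op}\le2^{2k/3}\quad\text{and}\quad\Delta:=2^{-k}\Big(\tfrac1{2N}\sum_\ell(d_\ell-d)^2\Big)^{1/2}\le2^{-k/2}.$$

Put $\theta=1-e^{-\beta}$. For large $k$, let $q_*=\frac12+O(2^{-k})$ be the root of $2q-1=\theta q^k$ in $[\frac12,\frac23]$. The Bethe prediction is
$$\phi(\alpha,\beta)=\log2+\alpha\log(1-\theta q_*^k)-\tfrac{k\alpha}2\log\big(4q_*(1-q_*)\big).\tag{2}$$
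This expression is stationary in $q_*$. Hence
$$\partial_\beta\phi=-\frac{\alpha e^{-\beta}q_*^k}{1-\theta q_*^k},\qquad 0\le\log2-\theta\alpha2^{-k}-\phi=O(k\alpha4^{-k}).\tag{3}$$

**Theorem 1.** There are absolute constants $c>0$ and $k_0$ with the following property. For $k\ge k_0$, $\beta\in[0,\infty)$ and $\varepsilon>0$ there is $g$ such that
$$\big|N^{-1}\log Z(\beta,F)-\phi(\alpha,\beta)\big|\le\varepsilon+(1+\beta)2^{k/5}\Delta$$
for every expander $F$ with $N\ge g$, girth at least $g$, $\max_\ell d_\ell\le c\,2^k/\log k$ and $\beta\Delta\le2^{-k/4}$. In particular, the error is at most $\varepsilon$ if $F$ is regular.

We use two random models. In the *uniform* model, the $kM$ positions receive independent uniform literals. In the *regular* model, they receive a uniformly random arrangement of $d$ copies of each literal. Both are conditioned on no clause repeating a variable, an event whose probability is bounded below as $N\to\infty$.

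**Definition 2.** For fixed $k$ and $\beta$, a *certifier* is a deterministic polynomial-time algorithm that maps every formula to an interval containing $N^{-1}\log Z(\beta,F)$. It has *accuracy* $\varepsilon$ on a model if the interval has length at most $\varepsilon$ whp.

**Theorem 2.** Let $k$ be sufficiently large and $\alpha\le c\,2^k/(k\log k)$.

(i) On the regular model there is a certifier of accuracy $\varepsilon$, for every $\beta<\infty$ and $\varepsilon>0$. The same holds with $N^{-1}\log\Xi(\zeta N,F)$ as the target, for every $\zeta\in(0,\alpha2^{-k})$.

(ii) On the uniform model there is a certifier of accuracy $2^{-k/4}$, for every $\beta\le2^{k/25}$.

Call an assignment a *near-majority* if it makes at least $k/2-1$ literals true in all but a fraction $4^{-k}$ of the clauses.

**Theorem 3.** For each $\beta\in(0,\infty)$ there is $C$ such that the following holds for all large $k$ and $\alpha\ge C2^k/k$. A certifier of accuracy $1/k$ on either model yields a polynomial-time algorithm that proves, whp on that model, that no near-majority exists.

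The underlying predicate supports a pairwise uniform distribution, by a well-known construction. For odd $k$, make all literals true with probability $1/(k+1)$, and otherwise make a random $(k-1)/2$ of them true. For even $k$, drop a coordinate from the distribution for $k+1$.

On the uniform model, such a refutation would therefore contradict the hypothesis of Barak, Kindler and Steurer [13]. It provably requires degree $\Omega(N)$ in the sum-of-squares system [14]. For the regular model, hardness needs the analogous hypothesis.

Finally, arguments that see only bounded neighbourhoods, such as that of [1], must stop earlier.

**Theorem 4.** For each $\beta\in(0,\infty)$ there is $C$ such that the following holds for all large $k$ and all integers $d$ with $\alpha=2d/k\ge C2^k/k^{3/2}$. There are regular formulae of degree $d$ and arbitrarily large girth with $N^{-1}\log Z\ge\phi(\alpha,\beta)+k^{-3/2}$.

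## 3 Algorithm and Key Lemmas

### 3.1 Algorithm

Fix $\varepsilon'>0$ and the corresponding $g$ from Theorem 1.

1. Delete every clause that lies on a cycle shorter than $g$ or contains a literal of degree above $\max(2d,2^{k/2})$. Call the result $F'$ and its density $\alpha'$.
2. If $F'$ fails a hypothesis of Theorem 1, return $[\log2-\alpha\beta,\ \log2]$.
3. Otherwise put $R=\varepsilon'+(1+\beta)2^{k/5}\Delta(F')$ and return
$$\big[\phi(\alpha',\beta)-R-\beta(\alpha-\alpha'),\ \ \phi(\alpha',\beta)+R\big].$$

### 3.2 Key Lemmas

**Conventions.** Fix a function $\lambda=\lambda(k)$ with $\log^{-2}k\le\lambda=o(1/\log k)$, and assume $d_\ell\le\lambda2^k$ for all $\ell$. It suffices to prove Theorem 1 under this assumption for every such function and all large $k$. Indeed, counterexamples with $c\to0$ slowly would define a function for which it fails.

Symbols $O$ and $o$ refer to $k\to\infty$ and are uniform in $F$ and $\beta$. We write negl for a *negligible* quantity, one smaller than every fixed power of $1/k$. Put $j=(\log k/\lambda)^{1/2}$. Then $\lambda j\to0$ and $2^{-j}$ is negligible.

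For a vector $f$ indexed by literals, let $\langle f\rangle$ be its mean and $\|f\|$ its root mean square. For a clause $a$, let $f(a)=\sum_{\ell\in a}f_\ell$. Put $\Pi=2^{-k}A$ and $w=2^{-k}d\le\lambda$. An expander satisfies
$$\|\Pi f-(k-1)w\langle f\rangle\|\le2^{-k/3}\|f\|,\tag{4}$$
and hence
$$\frac{|f^{\mathsf T}\Pi f'|}{2N}\le k\lambda|\langle f\rangle\langle f'\rangle|+2^{-k/3}\|f\|\|f'\|,\qquad\frac{2^{-k}}{2N}\sum_af(a)^2\le\lambda\big(2\|f\|^2+k\langle f\rangle^2\big).\tag{5}$$

We begin with short clauses, where the local lemma applies.

**Lemma 1.** Let $G$ be a formula on $n$ variables with girth at least $10k$ and clause lengths in $[j/2,2j]$. Suppose that $W_\ell:=\sum_{a\ni\ell}2^{-|a|}\le2\lambda$ for all $\ell$, and put $I=\sum_\ell|W_\ell-W_{\bar\ell}|$. Then
$$\log Z(\beta,G)\le n\log2-\theta\sum_a2^{-|a|}+O(\lambda)I+\mathrm{negl}\cdot n.$$

*Proof.* For $t,t'\in[0,\theta]$, let $\mathcal Z(t,t')$ be the sum of the weights
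$$\exp\Big(-t'\sum_\ell W_\ell\sigma_\ell\Big)\prod_a\big(1-t\,\mathbf 1\{a\text{ violated}\}\big).$$
A *minor* is obtained by deleting clauses and fixing variables, leaving at most one fixed variable in each remaining clause. Its measure is a product measure with biases $O(\lambda)$, conditioned to avoid events $B_a$. Here $B_a$ means that $a$ is violated and an independent coin with success probability $t$ succeeds. Thus $P(B_a)\le4\cdot2^{-|a|}$.

We use the local lemma in the form of [15]. Suppose $P(B_a)\le x_a\prod_{a'\sim a}(1-x_{a'})$ for all $a$. Then conditioning multiplies the probability of any event by at most $\prod(1-x_a)^{-1}$, taken over the $B_a$ sharing a variable with it. Since $\lambda j\to0$, we may take $x_a=8\cdot2^{-|a|}$. So every free variable of every minor has log-odds $O(\lambda)$.

Now let $t'=t$, and let $p_a$ be the probability that $a$ is violated once its factor is deleted. By the chain rule, $p_a$ is a product of marginals in minors. Let $h$ be the log-odds of one of these, at a literal $\ell\in a$. For each value of $\ell$, insert the other clauses at its variable one at a time. This gives
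$$h=-2t(W_\ell-W_{\bar\ell})+\sum_{a'\ni\ell,\,a'\ne a}u_{a'}-\sum_{a'\ni\bar\ell}u_{a'},\qquad u_{a'}=-\log\Big(1-t\prod q\Big),$$
where each $q$ is a marginal of the same kind, at another literal of $a'$.

By the girth assumption, this recursion can be iterated $k$ times. All systems encountered are minors, and the clauses still to be visited are intact. If the $q$'s have log-odds at most $H=O(\lambda)$ in absolute value, then
$$u_{a'}=t2^{1-|a'|}\big(1+O(jH+2^{-j/2})\big).$$
The main terms in $h$ cancel, so $|h|\le O(\lambda j)H+O(2^{-j/2})$. After $k$ iterations $h$ is negligible. Hence $p_a\ge2^{-|a|}(1-\mathrm{negl})$.

Finally,
$$\tfrac{d}{dt}\log\mathcal Z(t,t)\le O(\lambda)I-\sum_ap_a,\qquad|\partial_{t'}\log\mathcal Z|\le O(\lambda)I.$$
Integrate from $(0,0)$ to $(\theta,\theta)$, and then to $(\theta,0)$. ∎

A *pinning* $(S,s)$ assigns values $s$ to a set $S$ of $\rho N$ variables. A clause is *present* if it contains at most one pinned variable, and *absent* otherwise. Let $Z(S,s)$ be the partition function of the present clauses, summed over the unpinned variables.

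**Lemma 2.** If $F$ is an expander with girth at least $10k$ and $N$ is large, then every pinning satisfies
$$N^{-1}\log Z(S,s)\le(1-\rho)\log2-\theta\alpha2^{-k}+O(k^4\rho^2)+\mathrm{negl}.$$

*Proof.* We reveal most of the variables and apply Lemma 1 to what remains. Any imbalance in the remaining formula will be paid for by lost entropy.

*Step 1: early and late variables.* Declare each unpinned variable *late* with probability $j/k$, and *early* otherwise. A present clause is *proper* if its number of late variables lies in $[j/2,2j]$, and *improper* otherwise. Fix an outcome with only $\mathrm{negl}\cdot M$ improper clauses.

For proper $a$, let $w_a^0$ be its violation probability when the unpinned variables are uniform. Put $w_a^0=0$ for all other clauses. View $s$ and $\mathbf1_S$ as vectors on literals that vanish off $S$. Let $\pi_a$ count the ordered pairs of distinct pinned literals in $a$.

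Unless $a$ is improper, $2^kw_a^0=1-s(a)+O(\pi_a)$. Also $\langle s\rangle=0$ and $2^{-k}\sum_a\pi_a=\mathbf1_S^{\mathsf T}\Pi\mathbf1_S$. So (4), (5) and the bound on $\Delta$ give
$$\sum_{\ell\text{ late}}\Big|\sum_{a\ni\ell}w_a^0-w\Big|+\Big|\sum_aw_a^0-2^{-k}M\Big|\le\big(O(k^2\rho^2)+\mathrm{negl}\big)N.\tag{6}$$

Reveal the early variables in order of index, under the Boltzmann distribution of the pinned system. Let $m_\ell$ be the conditional mean of $\sigma_\ell$ just before it is revealed, with $m_\ell=0$ for literals that are not early. Note that $\langle m\rangle=0$.

Write the entropy of the $N_e$ early variables as $N_e\log2-\delta N$. Pinsker's inequality gives $\mathbb E\|m\|^2\le2\delta$. Moreover
$$\log Z(S,s)=N_e\log2-\delta N+\mathbb E\log Z_{\rm res},\tag{7}$$
where $Z_{\rm res}$ is the sum over the late variables.

*Step 2: martingales.* Put $\tau=2^{-j/4}$ and $K=\tau^{-1/32}$. Start with $L_a=w_a^0$. When an early variable $x$ with literal $\ell\in a$ is revealed, multiply $L_a$ by $(1-\sigma_\ell)/(1-m_\ell)$. However, stop $L_a$ permanently just before this step if
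$$\text{(i) }|m_x|>\tfrac12,\qquad\text{(ii) }L_a>\tau,\qquad\text{or (iii) }\sum_{a'\ni x}L_{a'}>K.$$
Each $L_a$ is a nonnegative martingale, and from now on $L_a$ denotes its final value. Let $\chi$ indicate the literals of early variables at which (iii) held. By Markov's inequality, $\mathbb E\chi_\ell\le1/K$.

*Step 3: decoupling.* Call $f\in[-1,1]^{2N}$ *admissible* if it is a function of the early variables, and its entries at each early variable depend only on earlier ones. We claim that for admissible $f,f'$,
$$\Big|\mathbb E\sum_a(L_a-w_a^0)f(a)f'(a)\Big|\le\mathrm{negl}\cdot N.\tag{8}$$
The sum equals $\sum_x(\sigma_x-m_x)G_x$ over early $x$, where $G_x=\sum_{a\ni x}\gamma_{ax}f(a)f'(a)$. The coefficients $\gamma_{ax}$ are predictable, with $|\gamma_{ax}|\le2\tau$ and $\sum_a|\gamma_{ax}|\le2K$.

Put $p=\tau^{1/8}$. Independently round each $f_\ell$ to $\mathrm{sign}(f_\ell)/p$ with probability $p|f_\ell|$, and to $0$ otherwise. Do the same, independently, for $f'$. Call the rounded pair $\hat z$. Its entropy is $O(Np\log(1/p))$.

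Define $\hat G_x$ by using the rounded entries everywhere except at $x$, and then clipping to $[-2Kk^2,2Kk^2]$. Clauses at $x$ share no other variable. So, given $\sigma$, the unclipped estimate is unbiased and has variance at most $4\tau K(k/p)^4$. Clipping only reduces the error. Hence $\mathbb E|G_x-\hat G_x|$ is negligible.

For each fixed value $z$ of $\hat z$, the sum $Y_z=\sum_x(\sigma_x-m_x)\hat G_x$ is a martingale with increments at most $4Kk^2$. Azuma's exponential moment bound and Jensen's inequality give
$$|\mathbb E[Y_z\mid\hat z=z]|\le4Kk^2\sqrt{2N\log(1/P(\hat z=z))}.$$
The average over $z$ is $O(Kk^2N\sqrt{p\log(1/p)})$. This proves (8).

*Step 4: kept clauses.* Put $X_a=m(a)$ and $V_a=\sum_{\ell\in a}m_\ell^2$. *Keep* a proper clause if it was never stopped, $|X_a|\le1$ and $V_a\le\frac14$. For a kept clause, let
$$w_a=w_a^0\prod_{\ell\in a\text{ early}}(1-\sigma_\ell)=L_a\prod_{\ell\in a}(1-m_\ell).$$
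This is its violation probability when the late variables are uniform. Put $w_a=0$ for other clauses.

Let $r=\lceil\log_2k\rceil\le j$. Split $[N]$ dyadically, $r$ times, into nearly equal intervals $B$, and let $m_B$ be the restriction of $m$ to $B$. The square of any initial partial sum of $m$ along $a$ is at most $2T_a$, where
$$T_a=r\sum_Bm_B(a)^2+\sum_{B\text{ finest}}|m_B|(a)^2.$$
With $Q_a=X_a^2+V_a+\chi(a)+T_a/j^2$, we claim that
$$|w_a-L_a(1-X_a)|=O(L_aQ_a).\tag{9}$$
For kept clauses this is Taylor's formula. For the other proper clauses it suffices to show that $Q_a$ is bounded below.

This is immediate unless $V_a\le\frac14$ and $a$ was stopped by (ii). In that case, $w_a^0\prod(1-\sigma_\ell)\le2^{-j/2}=\tau^2$ at the stopping time, so $\prod(1-m_\ell)<\tau$ at that time. Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, we get $\sqrt{2T_a}+V_a\ge j/6$. This proves (9).

Now $\langle m_B\rangle=0$, and $\langle|m_B|\rangle^2\le(2/k)\|m_B\|^2$ for the finest intervals. So (5) gives
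$$\mathbb E\sum_aw_a^0Q_a\le\big(O(\lambda\delta)+\mathrm{negl}\big)N.$$
By $O(k)$ applications of (8), the same holds with $L_a$ in place of $w_a^0$. For the linear terms, take $f'\equiv1/k$.

*Step 5: balance.* Let $f$ be admissible and supported on late literals, or let $f\equiv1/k$. Then $|f(a)|\le2j$ on proper clauses. The sum $2^{-k}\sum_aX_af(a)$ equals $m^{\mathsf T}\Pi f$ in the first case and $2^{-k}\sum_\ell(d_\ell-d)m_\ell$ in the second. Both are $\mathrm{negl}\cdot N$. Replacing $2^{-k}$ by $w_a^0$ changes the sum by at most
$$k\,\mathbf1_S^{\mathsf T}\Pi|m|+\mathrm{negl}\cdot N\le(2k^2\rho\|m\|+\mathrm{negl})N.$$
Combine this with (6), (8) and (9), taking for $f$ the signs of $\sum_{a\ni\ell}(w_a-w_a^0)$ and then $f\equiv1/k$. It follows that both
$$D:=\sum_{\ell\text{ late}}\Big|\sum_{a\ni\ell}w_a-w\Big|\qquad\text{and}\qquad2^{-k}M-\sum_aw_a$$
have expectation at most $\mathcal EN$, where $\mathcal E=O(j\lambda\delta+k^2\rho\sqrt\delta+k^2\rho^2)+\mathrm{negl}$.

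Deleting clauses increases $Z_{\rm res}$. Delete those not kept, and those containing a late literal with $\sum_{a\ni\ell}w_a>2\lambda$. The latter have total weight at most $2D$. Lemma 1 now applies with $I=O(jD)$, so (7) gives
$$N^{-1}\log Z(S,s)\le(1-\rho)\log2-\theta\alpha2^{-k}-\delta+O(\mathcal E).$$
Since $j\lambda\to0$, we have $O(\mathcal E)\le\delta+O(k^4\rho^2)+\mathrm{negl}$. ∎

**The extremal pinning.** Put $b=k^{-20}$ and
$$\psi_F(\beta)=N^{-1}\max_{|S|\le k^{-30}N,\ s}\big\{\log Z(S,s)+|S|(\log2-b)\big\}.$$
For the rest of this section, fix $\beta<\infty$ and a sequence of expanders along which $N$ and the girth tend to infinity, while $\alpha$ and $\Delta$ converge. We use the same letters for limits and pass to subsequences freely. Assume that
$$\liminf\psi_F(\beta)\ge\phi(\alpha,\beta)-2^{-k/10}.\tag{10}$$

Let $(S,s)$ be a maximizer and $\mu$ its Boltzmann distribution. Lemma 2 and (3) give $b\rho\le O(k^4\rho^2)+\mathrm{negl}$, so $\rho$ is negligible. Extra pins can only make more clauses absent. Maximality therefore gives
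$$\mu(\sigma_T=t)\le(e^b/2)^{|T|}\quad\text{for }T\cap S=\emptyset,\ |T|\le k^{-30}N/2.\tag{11}$$

Draw $\sigma\sim\mu$. Independently colour each variable red with probability $p:=k^{-31}$, blue with probability $p$, and white otherwise. Mark the factor graph with the signs, the pins, $\sigma$, the colours, and a fixed ordering of the neighbours of each vertex.

The view from a uniformly random literal $o$ defines a random element of a compact space of probability measures. Take a limit in law. We write $\mathbb P$ for a realization of this limit and $\mathbb E$ for its expectation.

A *field* $f$ is a bounded measurable function of the rooted marked tree, and $f_\ell$ is its value with the root moved to $\ell$. For fields, put $\langle f\rangle=\mathbb Ef_o$ and $\|f\|^2=\mathbb Ef_o^2$.

**Lemma 3.** Almost every $\mathbb P$ has the following properties.

(a) It satisfies the mass transport principle [16], $\mathbb P(o\in S)=\rho$, and (4) holds for all fields.

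(b) The colours are independent of each other and of everything else. Given the tree and the pins, the law of $\sigma$ is a Gibbs measure for the present clauses.

(c) Given the tree and the pins, (11) holds for every finite unpinned set $T$.

(d) Let $\xi$ be a local field with $|\xi|\le1$ and $\xi_{\bar\ell}=-\xi_\ell$. Suppose it reads $\sigma$ only at red variables and does not read the colour of the root. Then $\mathbb E[\sigma_o\xi_o;\,o\notin S]\le3\sqrt b$.

*Proof.* For local functions, the statements in (a) hold on each finite marked graph and pass to the limit. Inequality (4) extends to all fields by $L^2$ density.

Part (b) is a countable family of identities $\mathbb Ef_o=0$ for local $f$. The corresponding empirical averages have mean zero and variance $O(1/N)$, because terms at distant roots are orthogonal.

For (c), fix a neighbourhood type of positive frequency and a pattern $(T,t)$ on it. Let $Y$ be the fraction of roots of this type that display the pattern. Apply (11) to $n$ disjoint copies of it. The limiting $n$-th moment of $Y$ is at most $(e^b/2)^{n|T|}$. Now let $n\to\infty$.

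For (d), fix the colours and sum $\sigma_x\xi_x$ over the unpinned blue variables. If the unpinned red and blue spins were uniform, Hoeffding's inequality would bound the probability of exceeding $3\sqrt b\,pN$ by $e^{-4bpN}$. By (11), the probability under $\mu$ is at most $e^{3bpN}$ times larger, so it tends to zero. ∎

Let $\mathcal T$ be the tail $\sigma$-field, including the tree and the pins. Given the spins outside a ball, the law inside is described by BP messages. These laws converge as the ball grows, by reverse martingale convergence. Since $\beta<\infty$, the law on a clause determines the messages entering it, so the messages converge too.

For a present clause $a\ni\ell$, let $q_{\ell\to a}$ be the limiting cavity probability that $\ell$ is false. It is $0$ or $1$ if $\ell$ is pinned. With sums running over present clauses, put
$$\eta_{a\to\ell}=\prod_{\ell'\in a\setminus\ell}q_{\ell'\to a},\qquad u_{a\to\ell}=-\log(1-\theta\eta_{a\to\ell}),\qquad U_\ell=\sum_{a\ni\ell}u_{a\to\ell}.$$
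For unpinned $\ell$, the BP equations read
$$h_{\ell\to a}:=\log\frac{q_{\ell\to a}}{1-q_{\ell\to a}}=U_{\bar\ell}-U_\ell+u_{a\to\ell}\le U_{\bar\ell},\qquad\mathbb E[\sigma_\ell\mid\mathcal T]=\tanh\frac{U_\ell-U_{\bar\ell}}2.\tag{12}$$

Given $\mathcal T$ and $\sigma_\ell$, the branches at the variable of $\ell$ are independent. The other literals of a present clause $a\ni\ell$ follow the product law given by the $q_{\ell'\to a}$, reweighted by $e^{-\beta}$ if $a$ is violated.

Let $\eta^0_{a\to\ell}$ be the value of $\eta_{a\to\ell}$ when all unpinned messages equal $\frac12$. From now on put $W_\ell=\sum_{a\ni\ell}\eta^0_{a\to\ell}\le4\lambda$ and $\kappa=k^{-10}$. We use three terms.

- An unpinned literal is *overloaded* if $U_\ell>\theta W_\ell+\kappa$.
- A present clause is *active* if at least four of its unpinned literals have $h_{\ell\to a}>6\lambda$. Let $n_\ell$ count the active clauses at the variable of $\ell$.
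- Let $\tilde U_\ell$ be the part of $U_\ell$ coming from inactive clauses. A variable is *heavy* if $\tilde U_\ell>6\lambda$ for one of its literals.

The following statements hold for almost every $\mathbb P$.

**Lemma 4.** We have $\mathbb P(o\text{ overloaded})\le6\cdot100^{-k}$ and $\mathbb En_o\le k\,\mathbb P(o\text{ heavy})$.

*Proof.* Define the *cost* of a nonnegative combination of indicators $\mathbf1\{\sigma_T=t\}$ by replacing each indicator with $(e^b/2)^{|T|}$. By Lemma 3(c), the cost bounds the expectation given the tree and the pins. Costs multiply over disjoint sets of variables.

Let $I_{a\to\ell}$ indicate that all literals of $a\setminus\ell$ are false. With $t=k^{12}$, put
$$\mathcal V_\ell=\frac12+\frac1{10\lambda}\sum_{a\ni\ell}I_{a\to\ell},$$
$$\mathcal W_\ell=\frac12\exp(-tW_\ell e^{bk})\prod_{a\ni\ell}(1+tI_{a\to\ell})+\frac12\sum_{a\ni\ell}I_{a\to\ell}\prod_{\ell'\in a\setminus\ell\text{ unpinned}}\mathcal V_{\bar\ell'}.$$
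Both have cost at most $1$. We claim that
$$\ell\text{ overloaded}\ \Longrightarrow\ \mathbb E[\mathcal W_\ell\mid\mathcal T,\sigma_\ell=1]\ge100^k.\tag{13}$$
Under this conditioning, the $I_{a\to\ell}$ are independent with means $\eta_{a\to\ell}$.

Suppose first that all $\eta_{a\to\ell}\le t^{-2}$. Then $\sum_a\log(1+t\eta_{a\to\ell})\ge(t-2)(W_\ell+\kappa)$. So the first term of $\mathcal W_\ell$ has mean at least $\frac12e^{t\kappa/2}=\frac12e^{k^2/2}$.

Otherwise some $\eta_{a\to\ell}>t^{-2}$. At least $k/2$ unpinned literals $\ell'\in a\setminus\ell$ then have $q_{\ell'\to a}\ge\frac34$. For these, $U_{\bar\ell'}\ge\log3$ by (12), which forces $\sum_{a'}\eta_{a'\to\bar\ell'}\ge\frac12$. So the second term has mean at least $\frac12t^{-2}2^{-k}(20\lambda)^{-k/2}$. As $\lambda\to0$, this proves (13).

If $\ell$ is overloaded, then by (12) one of $\ell,\bar\ell$ is overloaded and has conditional probability at least $\frac13$ of being true. Hence $\mathbb E[\mathcal W_\ell+\mathcal W_{\bar\ell}\mid\mathcal T]\ge100^k/3$. This gives the first assertion.

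Next, consider a self-avoiding path from the root through present clauses $a_1,\dots,a_L$. Let $\mathcal W^{(i)}$ be the sum of $\mathcal W_{\bar\ell}$ over the unpinned literals $\ell\in a_i$ off the path. These functions involve disjoint sets of variables, so their product has cost at most $k^L$.

If $a_i$ is active, it has two unpinned literals off the path with $h_{\ell\to a_i}>6\lambda$. Their negations are overloaded. Given $\mathcal T$ and the rest of $a_i$, at least one of the two is false with probability at least $\frac12$. Given $\mathcal T$ and the spins on the path, the $\mathcal W^{(i)}$ are independent. So if every $a_i$ is active, their product has conditional mean at least $(100^k/2)^L$.

There are at most $(k2^k)^L$ such paths. The expected number that are entirely active thus tends to zero as $L\to\infty$. All connected clusters of active clauses are therefore finite.

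By (12), each active clause has at least four variables that are heavy or lie in another active clause. In one cluster, consider the incidence forest between its $n_1$ clauses and the $n_2$ variables of this kind. Let $n_3$ count its heavy variables and $n_4$ its edges. Then
$$n_4\ge4n_1,\qquad n_4\ge2(n_2-n_3),\qquad n_4\le n_1+n_2.$$
These imply $n_1\le n_3$. Mass transport within clusters gives the second assertion. ∎

We now compare the messages with the homogeneous solution. Let $\Lambda(y)=1/(1+e^{-y})$ and $u_*=-\log(1-\theta q_*^{k-1})$, so that $q_*=\Lambda(u_*)$. Define
$$z_\ell=\min(1,|U_\ell-U_{\bar\ell}|),\qquad v_\ell=\begin{cases}\Lambda(U_{\bar\ell}-U_\ell+u_*)-q_*&\ell\text{ unpinned},\\ \mathbf1\{\ell\text{ false}\}-q_*&\ell\text{ pinned}.\end{cases}$$
For unpinned $\ell$ we have $z_\ell/5\le|v_\ell|\le z_\ell$. For pinned $\ell$ we have $|v_\ell|\ge\frac13$. In both cases $v_\ell+v_{\bar\ell}=O(v_\ell^2)$, so $\langle v\rangle=O(\|v\|^2)$.

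**Lemma 5.** We have $\mathbb E|v_o|\le k^{-9}$ and $\mathbb P(o\notin S,\ |v_o|>1/k)\le2^{-2k/3+o(k)}$.

*Proof.* Call an unpinned literal *calm* if no literal of its variable or of a neighbouring variable is overloaded. By Lemma 4, the root is unpinned and not calm with probability at most $10^{-k}$.

Let $\ell$ be calm. In the present clauses at its variable, every unpinned literal has $|h|\le5\lambda$. Hence $U_\ell=\theta\sum_a\eta_{a\to\ell}\pm\mathrm{negl}$, and
$$\eta_{a\to\ell}=\eta^0_{a\to\ell}\prod_{\ell'}(1-y_{\ell'}),\qquad y_{\ell'}=1-2q_{\ell'\to a},\qquad|y_{\ell'}|\le3\lambda,$$
with the product over the unpinned literals of $a\setminus\ell$. Let $P_a(y)$ be the part of this product of degree at most $r=\lceil20\lambda k\rceil$. The omitted part is at most $\sum_{i>r}(3\lambda k)^i/i!$, which is negligible.

Put $\hat y_{\ell'}=\sigma_{\ell'}\mathbf1\{\ell'\text{ red}\}/p$ and $\hat U_\ell=\theta\sum_a\eta^0_{a\to\ell}P_a(\hat y)$. Since $\lambda\log k\to0$,
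$$|P_a(\hat y)|\le(1+k/p)^r=2^{o(k)}.$$
Given $\mathcal T$ and $\sigma_\ell$, the at most $2^k$ terms of $\hat U_\ell$ are independent and of size at most $2^{-k+o(k)}$. The spins of $a\setminus\ell$ are within total variation distance $2\eta_{a\to\ell}\le2^{-k+o(k)}$ of the product law with means $y$. By multilinearity, the conditional mean of $|\hat U_\ell-U_\ell|$ is negligible.

Let $\xi_\ell$ be $(\hat U_\ell-\hat U_{\bar\ell})/\kappa$, clipped to $[-1,1]$. For calm $\ell$, (12) gives $\mathbb E[\sigma_\ell\xi_\ell\mid\mathcal T]\ge z_\ell/3-\kappa-\mathrm{negl}$. Lemma 3(d) now yields
$$\mathbb E|v_o|\le9\sqrt b+3\kappa+\mathrm{negl}\le k^{-9}.$$

For the second assertion, use $\prod(1-y)\ge1-\sum|y|$ and $|y_{\ell'}|\le2|v_{\ell'}|+\mathrm{negl}$. For calm $\ell$ they give
$$\theta W_\ell-8(\Pi|v|)_\ell-\mathrm{negl}\le U_\ell\le\theta W_\ell+\kappa.$$
Also $W_\ell=2^{1-k}d_\ell+O((\Pi|v|)_\ell)$, because $\mathbf1_S\le3|v|$. By (4) and Chebyshev's inequality, $\Pi|v|$ and $2^{-k}|d_\ell-d|$ are $O(k^{-2})$ at both $o$ and $\bar o$, except with probability $2^{-2k/3+o(k)}$. Outside this event, a calm root has $z_o\le1/k$. ∎

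**Lemma 6.** Under (10), $\rho\le2^{o(k)}\Delta^2$. Moreover, with $E$ counting only present clauses,
$$\big|\lim N^{-1}\mu[E]+\partial_\beta\phi\big|\le2^{o(k)}\Delta.$$

*Proof.* Put $e_\ell=|\tilde U_\ell-du_*|$. Since $du_*\le3\lambda$, a heavy variable has a literal with $e_\ell\ge3\lambda$. Lemma 4 therefore gives
$$\mathbb En_o\le k^2\|e\|^2,\qquad\|z\|\le2k\|e\|,\qquad\|v\|\le2k\|e\|+\sqrt\rho.\tag{14}$$
Let $\mathsf e$ and $\mathsf v$ be the essential suprema of $\|e\|$ and $\|v\|$ over the realizations $\mathbb P$.

*Step 1: pins require large fields.* Unpinning $x\in S$ restores the clauses that contain $x$ and exactly one other pin. Let $C_x$ indicate that each of them has a true unpinned literal. Let $Y_x$ be the factor by which flipping $x$ changes the weight of the present clauses. Maximality gives
$$\mu[(1+Y_x)C_x]\le2e^{-b}.$$
By (11) and (5), $\sum_{x\in S}\mu(C_x=0)\le8\,\mathbf1_S^{\mathsf T}\Pi\mathbf1_S\le\mathrm{negl}\cdot\rho N$.

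In the limit, $Y_x$ and $C_x$ are independent given $\mathcal T$. If $\ell$ is the true literal of $x$, then $\mathbb E[Y_x\mid\mathcal T]=e^{U_{\bar\ell}-U_\ell}\ge1-z_\ell$. So the average of $\mathbb E[z_o;\,o\in S]$ over realizations is at least $(2-2e^{-b}-\mathrm{negl})\rho\ge b\rho$. Cauchy–Schwarz and (14) give $\sqrt\rho\le2k^{21}\mathsf e$, and hence
$$\mathsf v\le3k^{21}\mathsf e.\tag{15}$$

*Step 2: linearization.* For a present inactive clause, put
$$\Gamma_a=\prod_{\ell\in a}\max(1,q_{\ell\to a}/q_*)\le16e^{6\lambda k}=2^{o(k)}.$$
Put $\Gamma_a=1$ for other clauses.

Let $a$ be present and inactive. Between the constant vector $q_*$ and the actual messages, the function $-\log(1-\theta\prod q)$ has first and second partial derivatives $O(2^{-k}\Gamma_a)$. By (12), $|q_{\ell\to a}-q_*-v_\ell|\le|u_{a\to\ell}-u_*|$. Summing over $\ell\in a$ gives $\sum_\ell|q_{\ell\to a}-q_*|\le2|v|(a)$, and hence
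$$|q_{\ell\to a}-q_*-v_\ell|\le2^{-k+o(k)}|v|(a).$$
Taylor's formula now gives, for a constant $\gamma=O(2^{-k})$,
$$u_{a\to\ell}=u_*+\gamma\,v(a\setminus\ell)+O\big(k2^{-k}\Gamma_a\,v^2(a\setminus\ell)+2^{-2k+o(k)}|v|(a)\big),$$
where $v^2$ is the entrywise square.

For an absent clause the same formula holds with $0$ on the left, because $v^2(a\setminus\ell)\ge\frac19$. For an active clause the two main terms are $O(k2^{-k})$. Summing over $a\ni\ell$, we obtain
$$e_\ell\le O\Big(2^{-k}|d_\ell-d|+|(\Pi v)_\ell|+k2^{-k}\sum_{a\ni\ell}\Gamma_av^2(a\setminus\ell)+k2^{-k}n_\ell\Big)+2^{-k+o(k)}\big(|v|+\Pi|v|\big)_\ell.$$

By (4), both $\|\Pi v\|$ and $\|\Pi v^2\|$ are $O(k\|v\|^2+2^{-k/3}\|v\|)$. Also $\|2^{-k}n\|^2\le2^{-k}\mathbb En_o$, so by (14) the term with $n$ can be absorbed on the left. Thus
$$\mathsf e\le O(\Delta)+2^{o(k)}\big(\mathsf v^2+2^{-k/3}\mathsf v\big).\tag{16}$$

We also need a version with a polynomial factor. Let $\iota$ indicate the unpinned literals with $|v_\ell|>1/k$. If $a$ contains none of them, then $\Gamma_a=O(1)$. The remaining clauses contribute at most $2^{o(k)}(\iota+\Pi\iota)_\ell$ to the bound on $e_\ell$. By Lemma 5,
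$$\mathsf e\le O(k^2)\,\mathsf v^2+2^{-k/3+o(k)}.\tag{17}$$

*Step 3: bootstrap.* Lemma 5 gives $\mathsf v\le k^{-9/2}$. We improve this three times.

- By (14) and (17), $\mathsf v\le O(k^3)\mathsf v^2+\mathrm{negl}$. So $\mathsf v$ is negligible.
- By (15) and (17), $\mathsf v\le O(k^{23})\mathsf v^2+2^{-k/3+o(k)}$. So $\mathsf v\le2^{-k/3+o(k)}$.
- By (15) and (16), $\mathsf v\le O(k^{21}\Delta)+2^{-k/3+o(k)}\mathsf v$. So $\mathsf v=O(k^{21}\Delta)$ and $\mathsf e=O(\Delta)$.

The first assertion follows from $\rho\le9\mathsf v^2$.

Given $\mathcal T$, a present clause is violated with probability $e^{-\beta}\prod q/(1-\theta\prod q)$, with products over its $k$ incoming messages. Compare this with $e^{-\beta}q_*^k/(1-\theta q_*^k)$, counting absent clauses as never violated. The difference is at most $2^{-k+o(k)}|v|(a)$ for inactive and absent clauses, and at most $1$ for active ones. The total error per variable is at most $2^{o(k)}\mathsf v+k^2\mathsf e^2$. With (3), this proves the second assertion. ∎

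## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1

Suppose the conclusion fails at some $\beta_0$ and $\varepsilon$, along a sequence with $N$ and the girth tending to infinity. The functions $\psi_F$ are convex and $\alpha$-Lipschitz. Pass to a subsequence along which $\alpha$ and $\Delta$ converge and $\psi_F\to\psi$ locally uniformly. Then $\psi(0)=\log2=\phi(\alpha,0)$.

Suppose $\psi$ is differentiable at $\beta$. With the pinning held at the maximizer for $\beta$, the objective is a convex function that touches $N\psi_F$ from below at $\beta$. Hence $N^{-1}\mu[E]\to-\psi'(\beta)$. If (10) holds at $\beta$, Lemma 6 gives
$$|\psi'(\beta)-\partial_\beta\phi|\le2^{o(k)}\Delta.$$

Let $\beta_1\le\beta_0$ be the largest value such that (10) holds on all of $[0,\beta_1]$. Integration gives
$$|\psi(\beta_1)-\phi(\alpha,\beta_1)|\le2^{o(k)}\beta_0\Delta\le2^{-k/5}.$$
So (10) is strict at $\beta_1$, and continuity forces $\beta_1=\beta_0$.

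The empty pinning shows that $N^{-1}\log Z\le\psi_F$. Conversely, restoring an absent clause costs at most $\beta_0$, and there are at most $\mathbf1_S^{\mathsf T}A\mathbf1_S$ of them. By (5),
$$N^{-1}\log Z\ge\psi_F-\rho-\beta_02^{k+1}\big(k\rho^2+2^{-k/3}\rho\big).$$
In the limit, $\rho\le2^{o(k)}\Delta^2$ and $\Delta\le2^{-k/2}$. The total error is therefore at most $(1+\beta_0)2^{k/6+o(k)}\Delta$, a contradiction. ∎

### 4.2 Proof of Theorem 2

The algorithm runs in polynomial time. Its interval is always valid, by Theorem 1 and because deleting a clause raises $\log Z$ by between $0$ and $\beta$. It remains to show that $F'$ passes the tests whp.

Put $d^+=\max(2d,2^{k/2})\le c\,2^k/\log k$. If $d^+=2^{k/2}$, the spectral condition follows by bounding row sums. When checking that condition, we may thus assume $2d>2^{k/2}$.

*Regular model.* The literal–clause incidence graph is a random biregular graph. By Brito, Dumitriu and Harris [17], whp all but the largest of the $2N$ singular values of its incidence matrix $X$ lie within $\sqrt{k-1}+o_N(1)$ of $\sqrt{d-1}$. So the nontrivial eigenvalues of $A=XX^{\mathsf T}-dI$ are $O(\sqrt{dk})$.

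By the first moment method, whp at most $\log N$ clauses are deleted, and at most two at any literal. This changes $A$ by at most $2k$ in norm and leaves $\Delta(F')=o_N(1)$. Taking $\varepsilon'=\varepsilon/3$ gives accuracy $\varepsilon$.

For $\Xi$, note from (3) that $-\partial_\beta\phi$ decreases strictly from $\alpha2^{-k}$ to $0$. Choose $\beta$ where it equals $\zeta$. Then $\Xi(\zeta N,F)\le e^{\beta\zeta N}Z(\beta,F)$.

For the lower bound, fix $\gamma>0$, take $\beta'>\beta$ close to $\beta$, and then take $\gamma'>0$ small. Certify that $N^{-1}\log Z$ is close enough to $\phi$ at $\beta'$ and $\beta'\pm\gamma'$. Chernoff's bound then puts half the Boltzmann mass at $\beta'$ on energies in $[(\zeta-\gamma)N,\zeta N]$. Hence
$$\Xi(\zeta N,F)\ge\tfrac12e^{\beta'(\zeta-\gamma)N}Z(\beta',F).$$
The two bounds can be made arbitrarily close on the scale $N^{-1}\log$.

*Uniform model.* We may drop the conditioning on repeated variables. The degrees are asymptotically Poisson with mean $d$. Whp only $e^{-\Omega(d^+)}N$ clauses are deleted, and the degrees of $F'$ have variance at most $2d+1\le2^k$.

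We use the following theorem of Le, Levina and Vershynin [18], which holds with probability at least $1-1/n$ in $G(n,\alpha/n)$. Reduce arbitrarily the weights of the edges at any $10n/\alpha$ vertices, leaving maximum degree $d'$. Then the resulting adjacency matrix is within $O(\sqrt\alpha+\sqrt{d'})$, in operator norm, of the original expected matrix.

Each pair of positions in a clause defines a multigraph with $M$ edges on the $n=2N$ literals. Its underlying simple graph is uniform given its number of edges, which whp is at least $M-\log N$. Each such number has probability $\Omega(N^{-1/2})$ in $G(n,\alpha/n)$, so the theorem applies whp. Loops and repeated edges disappear with the short cycles.

Summing over the $\binom k2$ pairs bounds the norm in Definition 1 by $O(k^2\sqrt{d^+})<2^{2k/3}$. The interval has length at most
$$2\varepsilon'+2(1+\beta)2^{-3k/10}+\beta e^{-\Omega(d^+)}.$$
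This is below $2^{-k/4}$ when $\varepsilon'=2^{-k}$ and $\beta\le2^{k/25}$. ∎

### 4.3 Proofs of Theorems 3 and 4

These do not use Section 3 and are given in Appendix A.

## 5 Discussion and Future Work

Three questions remain open.

1. Can the factor $\log k$ between Theorems 2 and 3 be removed? It enters through the choice of $j$ and through Lemma 5.
2. Is arbitrary accuracy possible on the uniform model? We prove only $2^{-k/4}$, because we treat degree fluctuations as a perturbation.
3. Can lower bounds be certified at $\beta=\infty$? Our upper bounds apply to satisfying assignments by monotonicity, but Theorem 1 does not show that the formula is satisfiable.

The girth $g$ comes from a compactness argument, and an explicit bound would also be useful.

## Appendix A. Proofs of Theorems 3 and 4

Both proofs use the variational bound $\log Z\ge H(\nu)-\beta\,\nu[E]$ for a product measure $\nu$ with entropy $H(\nu)$. A spin with mean $m$ has entropy at least $\log2-m^2$. Define $y>0$ by $\beta e^{-y}=\theta/4$.

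**Proof of Theorem 3.** Suppose $\tau$ is a near-majority. Give each variable $x$ the mean $m\tau_x$, where $m^2=2y/k$. For large $k$, the average violation probability of a clause is at most
$$2^{-k}(1-m^2)^{k/2-1}(1+m)^2+4^{-k}\le2^{1-k}e^{-y}.$$
Hence
$$N^{-1}\log Z\ge\log2-2y/k-\tfrac12\theta\alpha2^{-k}.\tag{18}$$

In both models, $\mathbb EZ\le O(\sqrt N)\,2^N(1-\theta2^{-k})^M$ as $N\to\infty$. Indeed, before excluding repeated variables, a fixed assignment gives the positions independent fair truth values. In the regular model these are conditioned on exactly half being true.

By Markov's inequality, whp $N^{-1}\log Z\le\log2-\theta\alpha2^{-k}+o_N(1)$. For $C=(4y+4)/\theta$, this lies at least $2/k-o_N(1)$ below the right side of (18). So whp the certifier's upper bound is below that value, which proves that no near-majority exists. ∎

**Proof of Theorem 4.** Let $r=\lceil y\sqrt k\rceil$. Take sets $V_1,V_2,V_3$ of $2r$, $2r(k-2)$ and $(k-2)(k-r)$ variables. Distribute $d$ copies of every literal among the following clauses.

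- There are $2d(k-2)$ clauses with $r$ positive literals from $V_2$ and $k-r$ literals from $V_3$.
- There are $2dr$ clauses with one positive and one negative literal from $V_1$, and $k-2$ negative literals from $V_2$.

Every finite multigraph has finite covers of arbitrarily large girth. Pass to such a cover of the factor graph, lifting the signs and the three classes. The result is a regular formula of degree $d$.

Set the variables of $V_1$ to true, give those of $V_2$ mean $k^{-1/2}$, and leave those of $V_3$ uniform. The first two classes have densities at most $2r/k^2$ and $2r/k$. The entropy lost per variable is therefore at most $4r/k^2\le5yk^{-3/2}$.

Clauses of the second kind are always satisfied. Those of the first kind are violated with probability $2^{-k}(1-k^{-1/2})^r\le2^{-k}e^{-y}$. By (3),
$$N^{-1}\log Z-\phi(\alpha,\beta)\ge\tfrac34\theta\alpha2^{-k}-5yk^{-3/2}.$$
This is at least $k^{-3/2}$ for $C=(8y+2)/\theta$. ∎
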